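# When does random assignment identify triadic closure? Minimax theory under node-mediated interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly assigning new hires to network positions identifies the effect of indirect ties on tie formation, provided the assignment reaches a tie through no other channel. Capacity constraints, degree effects, and equilibrium selection generally violate this restriction. We let each tie between a hire and an incumbent depend on states of its two endpoints, through an unrestricted pair-specific function. The states may depend arbitrarily on the entire assignment. Suppose hires have $K\ge2$ possible states and incumbents have $L$. For every initial network, the minimax mean absolute error for the average direct effect of an indirect tie lies between $\theta/8$ and $7\sqrt{K(1+\log L)}\,\theta$. Here $\theta$ is a bipartite variant of the Lovász theta function, computed from the matrix of indirect ties. Weights from a semidefinite program attain the upper bound without observing the states, and yield finite-sample confidence intervals. For the unweighted effect, identification is all or nothing. If $\theta\to0$, uniformly consistent estimation is possible even without random assignment, as long as positions retain all but a bounded amount of their entropy given potential outcomes. Otherwise, one binary state per hire rules it out, even in a perfect experiment in which that state is observed.

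## 1 Introduction

People who share a contact often go on to form a tie. Whether the shared contact causes the tie matters for theories of network formation, and for organizations that try to shape the networks of their members.

Kasy, Linos, and Mobasseri (2026), henceforth KLM, study this question in a firm that assigns new hires to teams at random. They identify average effects of indirect ties while leaving heterogeneity across pairs unrestricted. Their argument needs an exclusion restriction: the assignment may affect a given tie only through a few known statistics of the initial network.

This paper determines what such an experiment identifies when every channel that runs through the state of an individual is left open. The answer depends on a single number, which can be computed from the initial network before any outcome is observed.

**Methodological challenges.** There are three reasons to doubt the exclusion restriction.

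The first is competition between ties. A hire with limited time who is introduced to one colleague may turn down another. That colleague is then free to work with a different hire, and the displacement can travel across the firm.

The second is equilibrium feedback. If the value of a tie depends on current degrees or current common contacts, then ties are determined jointly. There may be many equilibria, and the one selected may depend on the whole assignment.

The third is that positions have other attributes. A hire placed on a health care team acquires indirect ties to health care specialists, but she also acquires expertise in health care. Permuting people across positions does not separate the two.

Adding controls does not resolve these problems. The relevant variables are determined after treatment, often unobserved, and possibly strongly dependent across individuals.

**Our approach to identification and inference.** We give each individual a *state*, such as a degree, a reservation value, or a field of expertise. A tie depends on the treatment of the pair and on the states of its endpoints. We bound the number of possible states, but place no restriction on how they are determined or on how each pair responds to them. The estimand is the average effect of an indirect tie, holding states at their realized values.

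Our main result, Theorem 1, gives the minimax risk of this problem for every initial network and every sample size, up to a factor that depends only on the number of states. The risk is of order $\theta$, the value of a semidefinite program. Both sides of that program have a statistical meaning. Its minimization form produces an estimator. Its maximization form produces two distributions over models with identically distributed data and different average effects.

In a conventional experiment, randomizing the treatment does not identify a direct effect in the presence of such mediators. Network experiments differ because one position assigns many treatments, one for each potential partner. If the pattern of treatments is rich enough, a coarse state cannot imitate it. The number $\theta$ measures how far the pattern is from being rich enough.

Theorem 2 shows that the same number governs robustness to confounding. It replaces both randomization and the exclusion restriction by one entropy bound. Under any fixed positive bound, the unweighted effect can be estimated uniformly consistently if and only if $\theta\to0$.

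Two limits of scope should be noted. Our estimands are direct effects, which differ from the total effects of a policy. Also, the only pair-level feedback that we cover is through the *presence* of a current common contact (Proposition 2). We do not cover feedback through the number of such contacts.

**Application to network designs.** Suppose there are $T$ equal teams and at least $T$ incumbents, and indirect ties arise independently, with unknown probabilities bounded away from 0 and 1. Then $\theta$ is of order $T^{-1/2}$, and for fixed $K$ and $L$ our estimator converges at that rate. Inverse probability weighting can be inconsistent in the same networks. If instead indirect ties are determined by distance on a circle, or hires are randomized only within offices of bounded size, no estimator is uniformly consistent.

**Literature.** Structural work on network formation deals with equilibrium by restricting payoffs and the distribution of unobservables (de Paula, Richards-Shubik, and Tamer, 2018; Sheng, 2020). Leung and Moon (2026) obtain a central limit theorem under weak interactions and decentralized selection. Gao and Li (2026) obtain finite-sample confidence sets from one network under any selection rule. They allow general pair-level statistics, but assume common coefficients and i.i.d. shocks, and their parameters are partially identified. Gao, Li, and Xu (2026) add individual fixed effects. We impose no common coefficients and no distribution of shocks, and we characterize when consistent estimation is possible.

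In the design-based literature, Basse et al. (2024) use permutations of group assignments to test for peer effects. Sävje, Aronow, and Hudgens (2021) and Sävje (2024) allow unmodeled interference when it induces limited dependence. Munro, Kuang, and Wager (2025) study interference through a fixed number of market prices. Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory for a known interference structure. In our model there is an endogenous state for every node, and dependence is unlimited.

Our estimand is a version of the natural direct effect (Robins and Greenland, 1992; Pearl, 2001). The idea that many treatments per unit can help against confounding is associated with Wang and Blei (2019); see D'Amour (2019) for counterexamples. Theorem 2 gives a necessary and sufficient condition for a setting in which each treatment has its own outcome.

The closest technical antecedents concern matrix completion. Heiman, Schechtman, and Shraibman (2014) and Lee and Shraibman (2013) control completion error using the norm that we use, and the reweighting in Lemma 1 is essentially that of the latter paper. Chatterjee (2020) characterizes the observation patterns that allow stable recovery. Armstrong, Weidner, and Zeleneev (2023) use minimax linear weights against interactive fixed effects. These papers require the unknown matrix to have low rank or small norm. Our potential outcome matrices are arbitrary, and the random permutation takes the place of that requirement. Our lower bound uses the rounding scheme of Krivine (1979), as in Alon and Naor (2006). The additional observation is that this scheme preserves orthogonality, which yields exact observational equivalence.

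**Roadmap.** Section 2 states the model and gives examples. Section 3 presents the main results. Section 4 evaluates $\theta$ for several kinds of networks. The proofs are in Appendix A.

## 2 Setup

**Positions and treatments.** A network is observed twice, with adjacency matrices $A^1$ and $A^2$. There are $m$ hires $i$, as many positions $s$, and $n$ incumbents $j$ who are potential partners. The known matrix $G\in\{0,1\}^{m\times n}$ records whether position $s$ has an indirect tie to incumbent $j$ in the initial network. Hire $i$ receives position $\pi(i)$, where $\pi$ is a permutation. The treatment and outcome of the pair $(i,j)$ are
$$D_{ij}=G_{\pi(i)j},\qquad Y_{ij}=A^2_{ij}.$$

We write $|\cdot|$ for Euclidean length and $[K]$ for $\{1,\dots,K\}$. Logarithms are natural unless a base is shown.

### 2.1 Formal assumptions

**Assumption 1 (Node-mediated interference).** There are non-random functions $\phi_{ij}:\{0,1\}\times[K]\times[L]\to\{0,1\}$ and random states $U_i\in[K]$, $V_j\in[L]$ such that
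$$Y_{ij}=\phi_{ij}(D_{ij},U_i,V_j).$$

**Assumption 2 (Randomization).** The permutation $\pi$ is uniformly distributed.

The functions $\phi_{ij}$ are unknown, unrelated across pairs, and may depend on $G$. The distribution of $(U,V)$ given $\pi$ is unrestricted and may depend on $\phi$. It includes any rule for selecting among equilibria.

The case $K=L=1$ is the model of KLM for a binary treatment and one office. When $K=m$, the state of a hire can record her position.

**Potential outcomes and estimand.** Let $Y^d_{ij}=\phi_{ij}(d,U_i,V_j)$. For a fixed matrix of weights $\omega_{sj}\ge0$, define
$$\mu^d=\sum_{i,j}\omega_{\pi(i)j}Y^d_{ij},\qquad\beta=\mu^1-\mu^0.$$
The leading case is that of *uniform weights*, $\omega_{sj}=1/(mn)$. With uniform weights and $K=L=1$, $\beta$ is the sample average treatment effect of KLM. In general, $\beta$ is the average partial effect of an indirect tie at the realized equilibrium, and is therefore random.

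The minimax risk is
$$R(K,L)=\inf_{\widehat b}\ \sup\ E\,|\widehat b-\beta|.$$
The supremum is over all models that satisfy Assumptions 1 and 2. The infimum is over all functions of $(\pi,Y,U,V)$, so competing estimators may use the states. Ours will not.

### 2.2 Examples of node states

**Degree and density in equilibrium.** Let $h_k$ be any real-valued index of the degree and local density of node $k$. Consider the simultaneous model
$$A^2_{ij}=\mathbf 1\big(\delta_{ij}D_{ij}+a_{ij}h_i(A^2)+b_{ij}h_j(A^2)+\epsilon_{ij}\ge0\big),\tag{1}$$
where $\delta_{ij},a_{ij},b_{ij},\epsilon_{ij}$ are arbitrary constants. Every selection of equilibria satisfies Assumption 1, with the indices as states. If the network has $N$ nodes, then $K,L\le N^3$. If the indices depend only on KLM's indicators for high degree and high density, then $K=L=4$.

**Capacity constraints.** Each individual has a quota of new ties. A tie is worth $a_{ij}(D_{ij})$ to the hire and $b_{ij}(D_{ij})$ to the incumbent, with all values distinct and nonzero. Suppose the new ties form a stable many-to-many matching. Let the state of an individual be the value of her worst tie if her quota is full, and zero otherwise. Stability gives
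$$Y_{ij}=\mathbf 1\big(a_{ij}(D_{ij})\ge U_i,\ b_{ij}(D_{ij})\ge V_j\big),\tag{2}$$
as in the cutoff representation of Azevedo and Leshno (2016). Here $K\le2n+1$ and $L\le2m+1$.

**Shared foci.** The state $U_i$ may be a specialty or an interest that hire $i$ acquires from her team (Feld, 1981). Different hires may acquire different states from the same team.

## 3 Identification, estimation, and inference

Lemma 1 defines $\theta$ in two equivalent ways, and Lemma 2 gives a bound that holds for all states at once. These lead to Theorem 1. We then treat large ordered state spaces, simultaneous triadic closure, and confounded assignment. The section closes with computation, other designs, and confidence intervals.

### 3.1 Identification and estimation

For a real matrix $M$, define the norm
$$\|M\|=\max\Big\{\sum_{s,j}M_{sj}\langle x_s,z_j\rangle:\ |x_s|\le1,\ |z_j|\le1\Big\},$$
where the $x_s$ and $z_j$ are vectors of any finite dimension. For $d\in\{0,1\}$, let
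$$\theta_d=\max\Big\{\sum_{s,j}\omega_{sj}\langle x_s,z_j\rangle:\ |x_s|,|z_j|\le1,\ \ \langle x_s,z_j\rangle=0\text{ whenever }G_{sj}=d\Big\},\tag{3}$$
and put $\theta=\theta_0+\theta_1$.

If the vectors in (3) were restricted to the scalars 0 and 1, then $\theta_d$ would be the largest weight of a rectangle of positions and incumbents in which treatment $d$ never occurs. Allowing vectors relaxes this quantity in the way that the theta function of Lovász (1979) relaxes the independence number of a graph.

**Lemma 1 (Duality).**
$$\theta_d=\min\big\{\|W-\omega\|:\ W_{sj}=0\text{ whenever }G_{sj}\ne d\big\}.$$

Let $W^d$ attain this minimum. Our estimator is
$$\widehat\mu^d=\sum_{i,j}W^d_{\pi(i)j}Y_{ij},\qquad\widehat\beta=\widehat\mu^1-\widehat\mu^0.$$
The weights depend only on $G$ and $\omega$, and they may be negative.

The error of this estimator involves states that may have been determined in response to $\pi$. The next lemma handles this by maximizing over states inside the expectation.

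**Lemma 2 (Balance uniformly over states).** Let $M$ be an $m\times n$ matrix. Let $\psi_{ij}(l)$, $l\in[L]$, be non-random vectors of a common dimension such that $\frac1m\sum_i\max_l|\psi_{ij}(l)|^2\le\Gamma^2$ for every $j$. Under Assumption 2,
$$E\max_{v\in[L]^n}\sum_i\Big|\sum_jM_{\pi(i)j}\,\psi_{ij}(v_j)\Big|\le7\,\Gamma\sqrt{1+\log L}\ \|M\|.$$

The maximum ranges over $L^n$ configurations, yet the constant depends on neither $m$ nor $n$.

**Theorem 1 (Minimax risk).** For every $G$, every $\omega$, and all $K\ge2$ and $L\ge1$,
$$\frac\theta8\ \le\ R(K,L)\ \le\ \sup E\,|\widehat\beta-\beta|\ \le\ 7\sqrt{K(1+\log L)}\ \theta,$$
where the supremum is over models satisfying Assumptions 1 and 2.

Theorem 1 needs no support condition and no bound on the weights. For fixed $K$ and $L$, neither nonlinear estimation nor observation of the states can improve on $\widehat\beta$ by more than a constant factor. Section 4 shows that the order $\sqrt K$ cannot be reduced.

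The theorem also shows how much the exclusion restriction contributes. Take uniform weights, and suppose that the share of ones in each column of $G$ is bounded away from 0 and 1. With $K=L=1$, inverse probability weighting has error $O(m^{-1/2})$. With $K=2$, the best possible error is of order $\theta$, which need not tend to zero.

**Ordered states and sparse ties.** In models (1) and (2), the number of states grows with the network. These states are ordered, however, and this reduces their cost to a logarithm.

**Proposition 1 (Ordered states and sparse ties).** Let Assumptions 1 and 2 hold. Suppose that, for each $j$, at most $\rho m$ of the functions $\phi_{ij}$ are not identically zero. Then
$$E\,|\widehat\beta-\beta|\le7\sqrt{\rho K(1+\log L)}\ \theta.$$
Suppose also that every $\phi_{ij}(d,\cdot,l)$ is monotone, in a direction that may vary with $(i,j,d,l)$. Then
$$E\,|\widehat\beta-\beta|\le7\log_2(4K)\sqrt{\rho(1+\log L)}\ \theta.$$

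One can always take $\rho=1$. In models (1) and (2), the error is therefore $O(\theta\log^{3/2}N)$, for interactions of any strength and any selection of equilibria.

**Simultaneous triadic closure.** Ties may respond to common contacts in $A^2$ instead of $A^1$. The treatment $D^*_{ij}=\mathbf 1(\sum_kA^2_{ik}A^2_{kj}>0)$ is then an equilibrium outcome. If initial ties persist, it satisfies $D^*_{ij}\ge D_{ij}$, which is one-sided noncompliance in the sense of Bloom (1984). Define
$$\beta^*=\sum_{i,j}\omega_{\pi(i)j}(1-D^*_{ij})(Y^1_{ij}-Y^0_{ij}),\qquad\widehat\beta^*=\widehat\mu^1-\sum_{i,j}\omega_{\pi(i)j}Y_{ij}.$$
Dividing $\beta^*$ by the observed weight of the pairs without a common contact gives the average effect for those pairs.

**Proposition 2 (Simultaneous triadic closure).** Replace the equation in Assumption 1 by $Y_{ij}=\phi_{ij}(D^*_{ij},U_i,V_j)$, where the $D^*_{ij}\ge D_{ij}$ are arbitrary observed binary variables. Under Assumption 2, with $K\ge2$, the minimax risk for $\beta^*$ is at least $\theta_1/4$, and
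$$E\,|\widehat\beta^*-\beta^*|\le7\sqrt{K(1+\log L)}\ \theta_1.$$
Under the additional conditions of Proposition 1, its bounds hold for $\widehat\beta^*$ with $\theta_1$ in place of $\theta$.

**Identification without randomization.** We now drop both assumptions. Let $\mathbf Y_i=(Y^0_{ij},Y^1_{ij})_{j}$ collect the binary potential outcomes of hire $i$, with $Y_{ij}=Y_{ij}^{D_{ij}}$. Allow any joint distribution of $(\pi,\mathbf Y_1,\dots,\mathbf Y_m)$ such that
$$\frac1m\sum_i\Big[\log m-H\big(\pi(i)\mid\mathbf Y_i\big)\Big]\le B,\tag{4}$$
where $H$ is conditional entropy. The left side is zero in the model of KLM with one office, and never exceeds $\log m$. It does not distinguish between sorting of hires on their potential outcomes and feedback from positions to potential outcomes.

Let $R_B$ be the minimax risk for $\beta$ over this class, for estimators based on $(\pi,Y)$.

**Theorem 2 (Bounded confounding and feedback).** For uniform weights, every $G$ with $m\ge2$, and every $B>0$,
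$$\max\Big\{\frac\theta8\min\big(1,\sqrt B\big),\ \frac12\min\Big(1,\frac B{\log m}\Big)\Big\}\ \le\ R_B\ \le\ \frac{2(B+\log2)}{\log(1+2/\theta)}.$$
The upper bound is attained by $\widehat\beta$ after clipping the contribution of each hire to $[-1/m,1/m]$.

Theorems 1 and 2 immediately give the following.

**Corollary 1 (All or nothing).** For uniform weights and any sequence of matrices $G$ with $m\ge2$, the following are equivalent:

1. $\theta\to0$.
2. $R(2,1)\to0$.
3. $R(K,L)\to0$ for all fixed $K$ and $L$.
4. $R_B\to0$ for some fixed $B>0$.
5. $R_B\to0$ for every fixed $B>0$.

In the limit, an initial network that protects against one binary mediator thus protects against any bounded amount of confounding.

### 3.2 Computation and aggregation

**Calculating the weights.** By semidefinite duality, $W^d$ solves
$$\min_{W,a,b}\ \tfrac12\Big(\sum_sa_s+\sum_jb_j\Big)\quad\text{subject to}\quad\begin{pmatrix}\operatorname{diag}(a)&W-\omega\\(W-\omega)'&\operatorname{diag}(b)\end{pmatrix}\succeq0,$$
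with $W_{sj}=0$ whenever $G_{sj}\ne d$. An exact solution is not needed. Our upper bounds hold for any weights with the right support, with $\|W^d-\omega\|$ in place of $\theta_d$.

**Other assignment mechanisms.** For a set of positions $\mathcal S$, let $\theta(\mathcal S)$ be the value of $\theta$ computed from the corresponding rows of $G$ and $\omega$.

**Proposition 3 (Offices, unobserved tracks, and full permutations).**

1. Let Assumption 1 hold with $K\ge2$, and let $\pi$ be uniform within known offices, which have position sets $\mathcal S_o$. Then Theorem 1 holds with $\theta$ replaced by $\sum_o\theta(\mathcal S_o)$, when the weights are computed office by office.
2. Let Assumption 1 hold. Suppose hires and positions are divided into $Q$ fixed but unknown tracks, which may depend on $\phi$ and $G$, and $\pi$ is uniform within tracks. Then $E|\widehat\beta-\beta|\le7\sqrt{QK(1+\log L)}\,\theta$.
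3. Suppose all nodes are permuted uniformly, and $Y_{ij}=\phi_{ij}(G_{\pi(i)\pi(j)},U_i,U_j)$ for $i\ne j$, with $U_i\in[K]$. Index weights by $(\pi(i),\pi(j))$, require them to vanish on the diagonal, and define $\theta_d$ by the resulting minimum in Lemma 1. Then $E|\widehat\beta-\beta|\le28\sqrt{K(1+\log K)}\,\theta$.

Part 3 covers ties among the randomized individuals themselves. We do not have a matching lower bound for that design.

### 3.3 Inference

Because selection among equilibria is unrestricted, $\widehat\beta$ need not have a limiting distribution. Confidence intervals are nevertheless available at every sample size.

**Proposition 4 (Confidence intervals).** Let Assumptions 1 and 2 hold. Let $r$ be the upper bound of Theorem 1, or a bound of Proposition 1 whose conditions are satisfied. For $0<\alpha<1$, the interval
$$\widehat\beta\ \pm\ \min\Big\{r+\theta\sqrt{2\log(1/\alpha)},\ \frac r\alpha\Big\}$$
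contains $\beta$ with probability at least $1-\alpha$.

For fixed $K\ge2$, $L$, and $\alpha$, the interval based on Theorem 1 has length of the order of the minimax risk. We have not optimized the constants, and the intervals will be informative only in large networks.

## 4 Application: Which initial networks identify the effect?

We use uniform weights throughout this section. A *team* is a set of positions with identical rows of $G$.

**Proposition 5 (Limits on every design).**

1. If $G$ is constant on a rectangle that contains a share $a$ of all pairs, then $\theta\ge a$.
2. For every set of positions, $\theta(\mathcal S)\ge\sqrt{\#\mathcal S}/m$. If the positions form $T$ teams of equal size, then $\theta\ge T^{-1/2}$.
3. For every $G$ and $2\le K\le m$, $R(K,L)\ge\frac1{20}\sqrt{K/m}$.

**Proposition 6 (Networks with idiosyncratic ties).** Suppose the positions form $T$ teams of equal size. Suppose the indirect ties of teams $t$ to incumbents $j$ are independent, with arbitrary probabilities $P_{tj}\in[p,1-p]$, where $p>0$. Then, over draws of $G$,
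$$E\,\theta\le\frac{11}{\sqrt{p\min(T,n)}}.$$

Independence holds if teams have disjoint senior members, who are not among the $n$ incumbents, and their ties to incumbents are independent given latent characteristics. The matrix $P$ need not be known, smooth, or of low rank. The estimator uses only the realized $G$.

**Rates.** Fix $p$ and suppose $T\le n$. Then $\theta$ is of order $T^{-1/2}$, the smallest order possible with $T$ equal teams. In models (1) and (2), the expected error is $O(\sqrt{\rho/T}\log^{3/2}N)$. This is small relative to $\rho$ once $\rho T/\log^3N\to\infty$, so the bound remains useful when ties are rare.

If $T=m\le n$ and $L$ is fixed, the minimax risk is of order $\sqrt{K/m}$ for all $2\le K\le m$. Uniformly consistent estimation is then possible exactly when $K=o(m)$.

**Inverse probability weighting.** Divide both teams and incumbents equally between two practice areas. Let $P_{tj}$ be $3/4$ within areas and $1/4$ across areas. Suppose each hire adopts the area of her team and links to exactly the incumbents in that area.

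Indirect ties have no effect, so $\beta=0$. The inverse probability weighted estimator compares treated and untreated hires for each $j$, and converges to $3/4-1/4=1/2$ as $T,n\to\infty$. Our estimator converges to zero without knowledge of the areas.

**Networks determined by distance.** Space positions and incumbents evenly on a circle, with $m$ and $n$ multiples of four. Let $G_{sj}=1$ when $s$ and $j$ are at most a quarter turn apart. In a large network every pair is treated with probability close to $1/2$. Yet $G$ equals one on all pairs within a quarter of the circle, so $\theta\ge1/16$ at every sample size.

**Small offices.** If no office has more than $\bar m$ hires, Proposition 5 gives $\sum_o\theta(\mathcal S_o)\ge\bar m^{-1/2}$. Adding offices reduces sampling variance but does not remove this bound. The offices in KLM's application have about six hires on average. Our bound concerns the worst case and ignores sparsity, so it is not evidence that their estimates are biased. It does show that many small experiments cannot replace an exclusion restriction, whereas one large experiment on a suitable network can.

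## Appendix A: Proofs

We use the following standard facts. Let $v$ range over a finite set. Let the $\varepsilon_i$, and the coordinates of the vectors $\xi_i$, be independent fair signs.

* **Symmetrization.** For independent random functions $F_i$,
$$E\max_v\sum_i\big(F_i(v)-EF_i(v)\big)\le2E\max_v\sum_i\varepsilon_iF_i(v).$$
* **Contraction** (Maurer, 2016). For non-random vector-valued functions $f_i$,
$$E\max_v\sum_i\varepsilon_i|f_i(v)|\le\sqrt2\,E\max_v\sum_i\langle\xi_i,f_i(v)\rangle.$$
For real-valued $f_i$, the factor $\sqrt2$ can be omitted.
* **Maximal inequality.** If each of $L$ linear combinations of fair signs has a coefficient vector of length at most $\sigma$, their expected maximum is at most $\sigma\sqrt{2\log L}$.

Apart from the vector form of contraction, these can be found in Boucheron, Lugosi, and Massart (2013, Chapters 2 and 11).

We also use a bound on the columns $M_{\cdot j}$ of a matrix. Taking the $x_s$ to be the standard basis and the $z_j$ to be the normalized columns gives
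$$\sum_j|M_{\cdot j}|\le\|M\|.\tag{5}$$

### Proof of Lemma 1

The matrices $(\langle x_s,z_j\rangle)$ with $|x_s|,|z_j|\le1$ are the off-diagonal blocks of positive semidefinite matrices with diagonal entries at most one. They form a compact, convex, symmetric set with nonempty interior. This set is therefore the unit ball of the norm dual to $\|\cdot\|$.

The distance from a point $\omega$ to a subspace equals the largest value at $\omega$ of a functional in the dual unit ball that vanishes on the subspace. For the subspace of matrices supported on $\{G_{sj}=d\}$, this value is (3). ∎

### Proof of Lemma 2

Write $F_i(s,v)=\big|\sum_jM_{sj}\psi_{ij}(v_j)\big|$.

*Step 1: Reduction to independent positions.* We use a standard collision-resolution coupling. Let each hire draw a position $S_i$, independently and uniformly. Give every position that was drawn to one of the hires who drew it, chosen uniformly. Match the remaining hires to the remaining positions uniformly, and call the result $\pi$.

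The law of $(S,\pi)$ is invariant under relabeling hires and under relabeling positions. Hence $\pi$ is uniform, and $P(S_i=\pi(i)\mid\pi)$ depends on neither $i$ nor $\pi$. The number of hires with $S_i=\pi(i)$ is the number of distinct positions drawn. The conditional probability therefore equals $1-(1-1/m)^m\ge1-1/e$. Since $F_i\ge0$,
$$E\Big[\max_v\sum_iF_i(S_i,v)\,\Big|\,\pi\Big]\ge\max_v\sum_iE[F_i(S_i,v)\mid\pi]\ge\Big(1-\frac1e\Big)\max_v\sum_iF_i(\pi(i),v).$$

*Step 2: The mean for fixed $v$.* Choose unit vectors $e_{is}$ such that $F_i(s,v)=\langle e_{is},\sum_jM_{sj}\psi_{ij}(v_j)\rangle$. Stack these over hires, setting
$$x_s=m^{-1/2}(e_{is})_{i},\qquad z_j=m^{-1/2}(\psi_{ij}(v_j))_{i}.$$
Then $|x_s|=1$ and $|z_j|\le\Gamma$. Consequently
$$\sum_iEF_i(S_i,v)=\frac1m\sum_{i,s}F_i(s,v)=\sum_{s,j}M_{sj}\langle x_s,z_j\rangle\le\Gamma\|M\|.$$

*Step 3: Fluctuations.* Apply symmetrization, and then contraction conditional on $S$. After contraction, the maximum separates across incumbents:
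$$E\max_v\sum_i\big(F_i(S_i,v)-EF_i(S_i,v)\big)\le2\sqrt2\sum_jE\max_{l\in[L]}\sum_iM_{S_ij}\langle\xi_i,\psi_{ij}(l)\rangle.$$
Given $S$, each inner sum has a coefficient vector of squared length at most
$$\sigma_j^2=\sum_iM_{S_ij}^2\max_l|\psi_{ij}(l)|^2.$$
We have $E\sigma_j^2\le\Gamma^2|M_{\cdot j}|^2$. By the maximal inequality, Jensen's inequality, and (5), the fluctuation term is at most $4\sqrt{\log L}\,\Gamma\|M\|$.

Together, the three steps give the bound $\frac e{e-1}(1+4\sqrt{\log L})\,\Gamma\|M\|$. Finally, $1+4\sqrt{\log L}\le\sqrt{17(1+\log L)}$ and $\frac e{e-1}\sqrt{17}<7$. ∎

### Proof of Theorem 1

**Upper bound.** Let $M^d=W^d-\omega$. The weight $W^d_{\pi(i)j}$ vanishes unless $D_{ij}=d$, in which case $Y_{ij}=Y^d_{ij}$. Thus
$$\widehat\mu^d-\mu^d=\sum_{i,j}M^d_{\pi(i)j}Y^d_{ij}.\tag{6}$$
Whatever the states, the absolute value of (6) is at most
$$\Delta_d(\pi)=\max_{v\in[L]^n}\sum_i\max_{u\in[K]}\Big|\sum_jM^d_{\pi(i)j}\phi_{ij}(d,u,v_j)\Big|.$$
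Apply Lemma 2 with $\psi_{ij}(l)=(\phi_{ij}(d,u,l))_{u\in[K]}$ and $\Gamma=\sqrt K$. No coordinate of a vector exceeds its length in absolute value, so $E\Delta_d\le7\sqrt{K(1+\log L)}\,\theta_d$. Summing over $d$ proves the bound.

**Lower bound.** Choose $d$ with $\theta_d\ge\theta/2$, and let $x_s,z_j$ attain (3). By adding mutually orthogonal coordinates, we may assume that they are unit vectors.

*Step 1: Krivine's transformation.* Let $\gamma=\log(1+\sqrt2)$, so that $\sinh\gamma=1$. Define
$$\tilde x_s=\bigoplus_{k\ge0}(-1)^k\sqrt{\tfrac{\gamma^{2k+1}}{(2k+1)!}}\;x_s^{\otimes(2k+1)},\qquad\tilde z_j=\bigoplus_{k\ge0}\sqrt{\tfrac{\gamma^{2k+1}}{(2k+1)!}}\;z_j^{\otimes(2k+1)}.$$
These are unit vectors, and $\langle\tilde x_s,\tilde z_j\rangle=\sin(\gamma\langle x_s,z_j\rangle)$. In particular,
$$\langle\tilde x_s,\tilde z_j\rangle=0\quad\text{whenever }G_{sj}=d.\tag{7}$$
Let $g$ be a standard Gaussian vector in their finite-dimensional span. The signs of two jointly standard normal variables with correlation $c$ have expected product $\arcsin(c)/\arcsin(1)$. Since $\gamma<\arcsin(1)$,
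$$E\big[\operatorname{sgn}\langle g,\tilde x_s\rangle\operatorname{sgn}\langle g,\tilde z_j\rangle\big]=\kappa\langle x_s,z_j\rangle,\qquad\kappa=\frac\gamma{\arcsin(1)}>0.56.\tag{8}$$

*Step 2: A family of models.* Fix $\tau\in[-1,1]$. Draw copies $g_1,\dots,g_m$ of $g$, and signs $\eta_1,\dots,\eta_m$ with mean $\tau$, all independent of each other and of $\pi$. Let the $V_j$ be constant, label the two states of a hire by $\pm1$, and set
$$U_i=\eta_i\operatorname{sgn}\langle g_i,\tilde x_{\pi(i)}\rangle,\qquad\phi_{ij}(d,u)=\frac{1+u\operatorname{sgn}\langle g_i,\tilde z_j\rangle}2,\qquad\phi_{ij}(1-d,u)=0.$$
Conditional on $(g_i)_i$, this model satisfies Assumptions 1 and 2 with $K=2$ and $L=1$. Write $E_\tau$ for the expectation over all the draws.

*Step 3: The data carry no information about $\tau$.* Condition on $\pi$. The data are then independent across hires. The data of hire $i$ are a function of $U_i$ and of the variables $\langle g_i,\tilde z_j\rangle$ with $G_{\pi(i)j}=d$. By (7) and joint normality, these variables are jointly independent of $\langle g_i,\tilde x_{\pi(i)}\rangle$. Hence $U_i$ is a fair sign independent of them, for every $\tau$. The law of $(\pi,Y,U,V)$ therefore does not depend on $\tau$.

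*Step 4: The estimand depends on $\tau$.* We have $\mu^{1-d}=0$, and (8) gives
$$E_\tau\mu^d=\frac12\sum_{s,j}\omega_{sj}+\frac{\tau\kappa}2\theta_d.$$
By Step 3, any estimator $\widehat b$ has the same mean under $\tau$ and $-\tau$. For $\tau\ge0$, it follows that
$$\max\big\{E_\tau|\widehat b-\beta|,\ E_{-\tau}|\widehat b-\beta|\big\}\ge\frac{|E_\tau\beta-E_{-\tau}\beta|}2=\frac{\tau\kappa}2\theta_d\ge\frac{\tau\theta}8.\tag{9}$$
Each expectation on the left is an average of risks over admissible models. Taking $\tau=1$ completes the proof. ∎

**The lower bound in blocks.** We record a variant for later use. Partition the positions into sets $\mathcal S_1,\dots,\mathcal S_k$, and carry out the construction separately for each set, with its own $d$ and its own vectors. Give each hire an independent Gaussian vector for every set. She uses the construction for the set containing $\pi(i)$, with $\eta_i$ replaced by $-\eta_i$ if $d=0$ for that set. Her state records the set as well as the sign, and so takes $2k$ values.

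Steps 3 and 4 hold conditional on $\pi$, and all sets move $E_\tau\beta$ in the same direction. Hence
$$R(2k,1)\ge\frac18\sum_{b=1}^k\theta(\mathcal S_b).\tag{10}$$

### Proof of Proposition 1

For the first bound, the vectors $\psi_{ij}$ used for Theorem 1 satisfy the condition of Lemma 2 with $\Gamma=\sqrt{\rho K}$.

For the second, let $q=\lceil\log_2K\rceil$. By monotonicity, $\{u:\phi_{ij}(d,u,l)=1\}$ is the intersection of $[K]$ with an initial or final segment of $[2^q]$. Such a segment is a disjoint union of at most $q+1$ dyadic intervals. Let $\psi_{ij}(l)$ be the indicator vector of this collection of intervals, with $\psi_{ij}(l)=0$ if the set is empty. Let $\chi(u)$ be the indicator vector of the $q+1$ dyadic intervals that contain $u$. Then
$$\phi_{ij}(d,u,l)=\langle\chi(u),\psi_{ij}(l)\rangle,\qquad|\chi(u)|=\sqrt{q+1}.$$
The Cauchy–Schwarz inequality and Lemma 2 with $\Gamma=\sqrt{\rho(q+1)}$ give
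$$E\Delta_d\le7(q+1)\sqrt{\rho(1+\log L)}\,\theta_d.$$
Since $q+1\le\log_2(4K)$, the claim follows. ∎

### Proof of Proposition 2

If $D_{ij}=1$, then $D^*_{ij}=1$ and $Y_{ij}=Y^1_{ij}$. Thus (6) still holds for $d=1$. Moreover, $(1-D^*_{ij})(Y^1_{ij}-Y^0_{ij})=Y^1_{ij}-Y_{ij}$. Therefore $\widehat\beta^*-\beta^*=\widehat\mu^1-\mu^1$, and the bounds on $E\Delta_1$ apply.

For the lower bound, take $D^*=D$ and use the construction in Theorem 1 with $d=1$. The estimand differs from $\mu^1$ by an observed quantity. The argument for (9) then gives a risk of at least $\kappa\theta_1/2\ge\theta_1/4$. ∎

### Proof of Theorem 2

**Upper bound.** Proposition 5 shows that $\theta>0$. For a position $s$ and a binary array $y=(y^0_j,y^1_j)_j$, let
$$h(s,y)=\min\Big\{1,\ \frac m2\Big|\sum_j\big(M^1_{sj}y^1_j-M^0_{sj}y^0_j\big)\Big|\Big\}.$$
The contribution of hire $i$ to $\beta$ lies in $[-1/m,1/m]$. By the argument for (6), her clipped contribution to $\widehat\beta$ differs from it by at most $2h(\pi(i),\mathbf Y_i)/m$. For every fixed $y$, the definition of the norm gives
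$$\frac1m\sum_sh(s,y)\le\frac{\|M^1\|+\|M^0\|}2=\frac\theta2.$$

Let $B_i$ be the $i$th term in brackets in (4). It is the Kullback–Leibler divergence of the law of $(\pi(i),\mathbf Y_i)$ from the law of $(S,\mathbf Y_i)$, where $S$ is an independent uniform position. For $\lambda>0$, convexity gives $e^{\lambda h}\le1+(e^\lambda-1)h$. The Donsker–Varadhan inequality therefore yields
$$\lambda\,Eh(\pi(i),\mathbf Y_i)\le B_i+\log Ee^{\lambda h(S,\mathbf Y_i)}\le B_i+\log\big(1+(e^\lambda-1)\theta/2\big).$$
Take $\lambda=\log(1+2/\theta)$ and average over $i$.

**First lower bound.** Use the distributions in the proof of Theorem 1 with parameters $\pm\tau$, where $\tau=\min(1,\sqrt B)$. Under these distributions, $\mathbf Y_i$ is a function of the vector $U_ig_i$. Given $\pi(i)=s$, this vector has density $w\mapsto1\pm\tau\operatorname{sgn}\langle w,\tilde x_s\rangle$ relative to the standard Gaussian law. Its Kullback–Leibler divergence from that law is at most its $\chi^2$ divergence, which is $\tau^2$.

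The mutual information of $\pi(i)$ and $\mathbf Y_i$ is thus at most $\tau^2\le B$. Since $\pi(i)$ is uniform, (4) holds, and (9) gives the bound.

**Second lower bound.** Let $\pi$ be uniform. Let $C_i$ be Bernoulli variables with mean $c=\min(1,B/\log m)$, independent of $\pi$. Consider the two models
$$(Y^0_{ij},Y^1_{ij})=\big(0,\ C_i(1-D_{ij})\big)\qquad\text{and}\qquad(Y^0_{ij},Y^1_{ij})=\big(C_iD_{ij},\ 0\big).$$
In both, $H(\pi(i)\mid\mathbf Y_i)\ge H(\pi(i)\mid\mathbf Y_i,C_i)\ge(1-c)\log m$, so (4) holds. In both, all observed outcomes are zero. Their values of $E\beta$ differ by $c$, so $R_B\ge c/2$. ∎

### Proof of Proposition 3

*Part 1.* For the upper bound, apply the bound on $E\Delta_d$ within each office and add. For the lower bound, use the construction for (10) with offices as the sets. The office of a hire is non-random, so her state need not record it, and two states suffice.

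*Part 2.* Let $M^{(1)},\dots,M^{(Q)}$ be the blocks of rows of $M^d$ that correspond to the tracks. After applying Lemma 2 within each track, it remains to show that
$$\sum_b\|M^{(b)}\|\le\sqrt Q\,\|M^d\|.$$
Take optimal vectors $x^{(b)}_s,z^{(b)}_j$ for the blocks, in mutually orthogonal spaces. Set $x_s=x_s^{(b)}$ for $s$ in track $b$, and $z_j=Q^{-1/2}\sum_bz^{(b)}_j$. These vectors are feasible for $\|M^d\|$ and give the value $Q^{-1/2}\sum_b\|M^{(b)}\|$.

*Part 3.* Form a set $\mathcal I$ of nodes by independent fair coin flips. An ordered pair satisfies $i\in\mathcal I$, $j\notin\mathcal I$ with probability $1/4$. Hence $\widehat\mu^d-\mu^d$ is four times the average, over $\mathcal I$, of
$$\sum_{i\in\mathcal I,\ j\notin\mathcal I}M^d_{\pi(i)\pi(j)}\phi_{ij}(d,U_i,U_j).$$
Condition on $\mathcal I$ and on the positions of the nodes outside it. The nodes in $\mathcal I$ are uniformly assigned to the remaining positions. The upper bound argument of Theorem 1 applies with $L=K$ to a submatrix of $M^d$, whose norm is at most $\theta_d$. ∎

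### Proof of Proposition 4

Let $\Delta=\Delta_0+\Delta_1$. We have shown that $|\widehat\beta-\beta|\le\Delta$ and $E\Delta\le r$. Markov's inequality gives the radius $r/\alpha$.

For the other radius, we use the martingale argument of Maurey (1979). Let $c_s=\sum_{d,j}|M^d_{sj}|$. Minkowski's inequality and (5) give $\sum_sc_s^2\le\theta^2$. Exchanging the occupants of positions $s$ and $s'$ changes $\Delta$ by at most $c_s+c_{s'}$.

Reveal the occupants of the positions in decreasing order of $c_s$. Given the past, consider two possible occupants of position $s$. Exchanging them is a bijection between the two sets of completions, and it involves only $s$ and a later position. The martingale increment of $\Delta$ at $s$ therefore has conditional range at most $2c_s$. By the Azuma–Hoeffding inequality,
$$P(\Delta>E\Delta+t)\le\exp\big(-t^2/(2\theta^2)\big).$$
Set $t=\theta\sqrt{2\log(1/\alpha)}$. Both radii are non-random, so their minimum is valid. If $\theta=0$, then $\Delta=0$ and there is nothing to prove. ∎

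### Proof of Proposition 5

*Part 1.* Suppose $G$ equals $1-d$ on the rectangle. In (3), let $x_s$ and $z_j$ be the indicators of its two sides.

*Part 2.* Let the $x_s$, $s\in\mathcal S$, be orthonormal. Let $k_{jd}$ count the positions in $\mathcal S$ with $G_{sj}\ne d$. Let $z_j$ be the normalized sum of their vectors, or zero if there are none. This choice is feasible in (3), and $\sum_s\langle x_s,z_j\rangle=\sqrt{k_{jd}}$. Hence
$$\theta(\mathcal S)\ge\frac1{mn}\sum_j\big(\sqrt{k_{j0}}+\sqrt{k_{j1}}\big)\ge\frac{\sqrt{\#\mathcal S}}m.$$
With one orthonormal vector per team, the same calculation gives $\theta\ge(m/T)\sqrt T/m=T^{-1/2}$.

*Part 3.* Let $k=\lfloor K/2\rfloor\ge K/3$. Partition the positions into $k$ sets, each of size at least $m/(2k)$. By (10) and part 2,
$$R(K,L)\ge\frac18\sqrt{\frac k{2m}}\ge\frac1{8\sqrt6}\sqrt{\frac Km}\ge\frac1{20}\sqrt{\frac Km}.\qquad∎$$

### Proof of Proposition 6

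By Lemma 1, it suffices to exhibit one set of weights for each $d$. These may depend on the unknown probabilities. Take
$$W_{sj}=\frac{\mathbf 1(G_{sj}=d)}{mn\,P(G_{sj}=d)}.$$
Let $\bar M_{tj}$ be the sum of $W_{sj}-\omega_{sj}$ over the positions in team $t$. These variables are independent, with mean zero and variance at most $1/(pT^2n^2)$.

Identity (8) holds for any system of unit vectors, and so implies Grothendieck's inequality with constant $1/\kappa$:
$$\|W-\omega\|\le\frac1\kappa\max_{z\in\{\pm1\}^n}\sum_t\Big|\sum_j\bar M_{tj}z_j\Big|.$$
We bound the maximum as in Gittens and Tropp (2009). For fixed $z$, the sum has mean at most $(pn)^{-1/2}$. By symmetrization and scalar contraction, its expected maximal deviation above the mean is at most
$$2\sum_jE\Big|\sum_t\varepsilon_t\bar M_{tj}\Big|\le2(pT)^{-1/2}.$$
Summing over $d$ gives $E\theta\le(6/\kappa)\,(p\min(T,n))^{-1/2}$, and $6/\kappa<11$. ∎

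## References

Alon, N., and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* 35.

Armstrong, T. B., M. Weidner, and A. Zeleneev (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Azevedo, E. M., and J. D. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.

Basse, G., P. Ding, A. Feller, and P. Toulis (2024). Randomization tests for peer effects in group formation experiments. *Econometrica* 92.

Bloom, H. S. (1984). Accounting for no-shows in experimental evaluation designs. *Evaluation Review* 8.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. *IEEE Transactions on Information Theory* 66.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. *AISTATS*.

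de Paula, Á., S. Richards-Shubik, and E. Tamer (2018). Identifying preferences in networks with bounded degree. *Econometrica* 86.

Feld, S. L. (1981). The focused organization of social ties. *American Journal of Sociology* 86.

Gao, W. Y., and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Gao, W. Y., M. Li, and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

Gittens, A., and J. A. Tropp (2009). Error bounds for random matrix approximation schemes. arXiv:0911.4108.

Heiman, E., G. Schechtman, and A. Shraibman (2014). Deterministic algorithms for matrix completion. *Random Structures & Algorithms* 45.

Kandiros, V., C. Harshaw, and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V., and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

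Kasy, M., E. Linos, and S. Mobasseri (2026). Causal inference for social network formation. arXiv:2604.17952.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31.

Lee, T., and A. Shraibman (2013). Matrix completion from any given set of observations. *Advances in Neural Information Processing Systems* 26.

Leung, M. P., and H. R. Moon (2026). Normal approximation in large network models. arXiv:1904.11060.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris* 288.

Munro, E., X. Kuang, and S. Wager (2025). Treatment effects in market equilibrium. *American Economic Review* 115.

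Pearl, J. (2001). Direct and indirect effects. *Uncertainty in Artificial Intelligence*.

Robins, J. M., and S. Greenland (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

Sävje, F. (2024). Causal inference with misspecified exposure mappings: Separating definitions and assumptions. *Biometrika* 111.

Sävje, F., P. M. Aronow, and M. G. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. *Econometrica* 88.

Wang, Y., and D. M. Blei (2019). The blessings of multiple causes. *Journal of the American Statistical Association* 114.
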